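# Private Greedy without Composition: Fast Submodular Maximization over $p$-Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a private greedy algorithm pay separately for each of its $k$ choices? For general low-sensitivity submodular objectives, the analysis of Mitrovic, Bun, Krause and Karbasi does so, and incurs additive error about $k^{3/2}/\varepsilon$. We show that after a light smoothing of the objective, the entire run costs only polylogarithmically more privacy than one choice. This holds under every downward-closed constraint, and the run can be simulated with nearly linearly many function evaluations.

As a result, we obtain $(\varepsilon,\delta)$-differentially private algorithms for monotone and non-monotone maximization over $p$-extendible systems and $p$-systems that are nearly optimal in three respects at once. Their ratios approach those of non-private greedy algorithms, their additive error is $\tilde O(k/\varepsilon)$, and they make $\tilde O(|V|)$ evaluations on a ground set $V$. For monotone objectives under a cardinality constraint, we obtain ratio $1-1/e-\eta$ and error $\tilde O(k/\varepsilon)$ with at most $|V|$ evaluations, for every $k$ between a constant depending on $\eta$ and $|V|$ divided by a polylogarithmic factor.

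## 1 Introduction

For a set function $f:2^V\to\mathbb R$, write $f(v\mid S)=f(S\cup\{v\})-f(S)$. The function is *submodular* if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$. Such functions measure the quality of summaries, sensor placements and sets of features, and they are often computed from personal data.

Consider selecting medical features by their mutual information with a diagnosis, in a naive Bayes model. The selection should not expose any patient. It may have to respect several overlapping quotas. Each evaluation of the objective is also expensive. Mitrovic et al. (2017) studied all three concerns, and their work leads to the following problem.

**Problem 1.1.** *A dataset $D$ determines a submodular function $f_D$. Changing one record changes the value of any feasible set by at most 1, and feasible sets have size at most $k$. Can one differentially private algorithm match the ratio of greedy, the speed of its fast variants, and the $\tilde O(k/\varepsilon)$ additive error of private exhaustive search?*

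We answer yes, up to logarithmic factors and an arbitrarily small loss in the ratio.

### 1.1 The cost of composition

Private greedy makes each choice with the exponential mechanism of McSherry & Talwar (2007). Under the composition theorem, each choice receives about $\varepsilon/\sqrt k$ of the privacy budget, so the total error is about $k^{3/2}/\varepsilon$.

Gupta et al. (2010) avoided this loss for *decomposable* objectives, which are sums of bounded monotone submodular functions, one per individual. There, one person's contributions to the chosen marginal gains are nonnegative and sum to at most 1. Chaturvedi et al. (2021) and Ghazi et al. (2024) developed this approach further. It does not apply to objectives such as mutual information, where one person's effect can change sign repeatedly.

For general objectives, later work treats continuous greedy for matroids (Rafiey & Yoshida, 2020; Sadeghi & Fazel, 2021), streams (Chaturvedi et al., 2023) and knapsacks (Zadicario & Milo, 2026). To our knowledge, the best published bound for monotone objectives over $p$-extendible systems remains that of Mitrovic et al., who left the non-monotone case open.

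### 1.2 Our contributions

Table 1 lists the results. Throughout, $n=|V|$.

| Objective and constraint | Mitrovic et al. (2017) | This paper |
|---|---|---|
| Monotone, $p$-extendible | $\frac1{p+1}$; $k^{3/2}$; $nk$ | $\frac1{p+1}$; $k$; $\tilde O(n)$, also for $p$-systems |
| Non-monotone, $p$-extendible | – | $\frac p{(p+1)^2}$; $k$; $\tilde O(n)$ |
| Non-monotone, $p$-system | – | $\frac1{p+2\sqrt{p+1}+3}$; $k$; $\tilde O(n)$ |
| Non-monotone, cardinality | $0.232$; $k^{3/2}$; $n$ | $\frac14$; $k$; $\tilde O(n)$, also for matroids |
| Monotone, cardinality | $1-\frac1e$; $k^{3/2}$; $nk$, or $0.468$; $k^{3/2}$; $n$ | $1-\frac1e$; $k$; $\max\{n,\tilde O(k)\}$ |

Table 1: Ratio; additive error; number of evaluations. Errors omit $1/\varepsilon$ and factors polylogarithmic in $n/\delta$. Our ratios lose a factor $1-O(\eta)$, and $\eta$ and $p$ are treated as constants. Our last entry assumes $k\ge\eta^{-4}$.

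**Privacy of the whole run.** We score a set by its expected value after each element is deleted with a small probability. By Bessel's inequality, one record then has a bounded total squared effect on the marginal values of the elements *of a fixed set*. Greedy, however, evaluates each element against a different prefix. Our main lemma bridges the gap. Under the exponential mechanism, an element that can be chosen now could just as well have been chosen at any earlier time. Passing from a fixed set to the entire run therefore costs only a logarithm (Section 3).

**General constraints.** The privacy argument uses only that the feasible sets are closed under taking subsets. The algorithms evaluate only feasible sets and need bounded sensitivity only there (Section 4). Each of the three guarantees is close to a known barrier:

- A constant ratio requires error $\Omega(k/\varepsilon)$ for small $\delta$ and large $n$, even under a cardinality constraint (Chaturvedi et al., 2023).
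- Polynomially many queries cannot beat ratio $1/(p+1/2)$ by a constant on $p$-extendible systems (Feldman et al., 2017).
- A constant ratio requires $\tilde\Omega(n)$ evaluations in the worst case (Li et al., 2022).

**At most $|V|$ evaluations.** Mitrovic et al. obtain ratio $0.468$ with $n$ evaluations, and Balkanski et al. (2024) study this budget for deterministic non-private algorithms. Stochastic greedy needs $n\ln(1/\eta)$ evaluations for its $1-1/e-\eta$ guarantee (Mirzasoleiman et al., 2015). We reach that ratio privately with $n$ evaluations and nearly optimal error (Section 5).

## 2 Preliminaries

An *independence system* $(V,\mathcal I)$ is a family of subsets of $V$ closed under taking subsets. We assume it is public, contains all singletons, and has rank at most a known $k\le n$. An element $v\notin S$ is *addable* to $S$ if $S+v\in\mathcal I$.

Let $p\le n$ be a positive integer. The system is a *$p$-system* if, within any subset of $V$, the sizes of two maximal independent sets differ by a factor of at most $p$. It is *$p$-extendible* if, whenever $X\subseteq Y\in\mathcal I$, $v\notin Y$ and $X+v\in\mathcal I$, some $Z\subseteq Y\setminus X$ with $|Z|\le p$ satisfies $(Y\setminus Z)+v\in\mathcal I$. Intersections of $p$ matroids are $p$-extendible, and $p$-extendible systems are $p$-systems.

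Every $f_D:2^V\to\mathbb R_{\ge0}$ is submodular. We assume *sensitivity 1*: $|f_D(S)-f_{D'}(S)|\le1$ for all $S\in\mathcal I$ and all neighboring datasets $D,D'$. For sensitivity $\Delta$, multiply all additive errors by $\Delta$. We write $f=f_D$ and $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$.

**Definition 2.1** (Dwork et al., 2006). An algorithm is *$(\varepsilon,\delta)$-differentially private* if $\Pr_D[E]\le e^\varepsilon\Pr_{D'}[E]+\delta$ for all neighbors $D,D'$ and all sets $E$ of outputs.

**Parameters.** Fix $\varepsilon,\delta\in(0,1]$ and $\eta\in(0,1/10]$. Put
$$\rho=1-\eta,\qquad L=c_0\ln\frac n{\eta\delta}.$$
A quantity is *negligible* if it is at most $(nL/\eta)^{O(1)}e^{-L}$, with an absolute constant in the exponent. We choose the constant $c_0$ so that all negligible quantities below are at most $(\eta\delta/n)^3$.

**Privacy loss.** The *privacy loss* of a transcript is the logarithm of its likelihood under $D$ divided by its likelihood under $D'$. Losses of successive steps add. Releasing a statistic of sensitivity $\Delta$ with Laplace noise $\mathrm{Lap}(\Delta/\varepsilon)$ has loss at most $\varepsilon$.

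Suppose that for all neighbors the loss is at most $\varepsilon$, except with negligible probability under $D$. Then Definition 2.1 holds. It also holds for any implementation whose output is within negligible total variation distance on every dataset. In particular, we may enforce a query bound that fails with negligible probability by stopping and returning $\emptyset$.

**Smoothing.** Let $A^\rho$ contain each element of $A$ independently with probability $\rho$, and let $F(A)=\mathbb Ef(A^\rho)$. Then $F(v\mid A)=\rho\,\mathbb Ef(v\mid A^\rho)$ for $v\notin A$, so $F$ is submodular. Averaging over nearby sets is also used for noisy oracles by Hassidim & Singer (2017).

## 3 The Smoothed Greedy Algorithm

Algorithm 1 works in phases with decreasing thresholds, as in Badanidiyuru & Vondrák (2014). Within a phase it repeats the exponential mechanism, with an extra option $\bot$ that ends the phase. The reserve price $\theta$ will be zero until Section 5.

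---

**Algorithm 1** Smoothed Greedy

**Input:** Function $f$, system $(V,\mathcal I)$, rank bound $k$, privacy parameter $\varepsilon$, public numbers $M,\theta\ge0$

**Output:** A set $S\in\mathcal I$

1. Set $\alpha_*=20L^{5/2}/(\eta\varepsilon)$, $\alpha=\max\{\alpha_*,\eta M/k,\eta\theta\}$, $J=\lceil\log_2k\rceil$ and $S=\emptyset$.
2. For $j=J,\dots,0$, with $\alpha_j=2^j\alpha$ and $\tau_j=\theta+\alpha+(\alpha_j-\alpha)/\eta$:
   - (a) Release $f(S)+\mathrm{Lap}(2(J+1)/\varepsilon)$. If it exceeds $k\alpha_j/\eta^2$, return $S$.
   - (b) Set $A=\emptyset$, and repeat until $\bot$ is drawn:
     - Give each $v$ addable to $S\cup A$ the score $s(v)=\rho\,\mathbb Ef(v\mid S\cup A^\rho)$. Set $s(\bot)=\tau_j$.
     - Draw an option with probability proportional to $\exp(Ls(\cdot)/\alpha_j)$. If it is an element, add it to $A$.
   - (c) Set $S\leftarrow S\cup A$.
3. Return $S$.

---

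Call $M$ *valid* if $f(v\mid\emptyset)\le M$ for all $v$. Call a run *regular* if every Laplace noise has magnitude at most $\alpha$, and every option drawn in phase $j$ has score within $\alpha_j$ of the best available option. A noise violates this with probability at most $e^{-L}$, and a draw with probability at most $ne^{-L}$. There are at most $k+J+1$ draws, so irregular runs have negligible probability.

**Lemma 3.1.** *Suppose $M$ is valid. As long as the run is regular, at the start of phase $j$,*
$$f(v\mid S)\le3\alpha_j/\eta\quad\text{for every $v$ addable to $S$}.\tag{1}$$
*Let a regular run select $v_1,v_2,\dots$ with scores $s_1,s_2,\dots$ and return $S$. Write $S_i=\{v_1,\dots,v_i\}$. Then:*

1. *$s_i\ge\theta$.*
2. *$\rho^2f(v\mid S_{i-1})\le s_i+\alpha$ for every $v$ addable to $S_{i-1}$.*
3. *$\rho^2f(v\mid S)\le\theta+2\alpha+6\eta\,\mathrm{OPT}/k$ for every $v$ addable to $S$.*
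4. *$\rho\,(f(S)-f(\emptyset))\le\sum_is_i\le F(S)-f(\emptyset)$.*

*Proof.* Since $\eta\theta\le\alpha\le\alpha_j$,
$$\theta+\alpha_j\le\tau_j\le\alpha+\alpha_j/\eta.\tag{2}$$
Submodularity gives $\rho f(v\mid S\cup A)\le s(v)\le F(v\mid S\cup A)$. Summing over the selected elements proves item 4.

For $j=J$, (1) follows from $M\le\alpha_J/\eta$. For $j<J$, the preceding phase ended with $\bot$, so
$$\rho f(v\mid S)\le\tau_{j+1}+\alpha_{j+1}\le(2+3\eta)\alpha_j/\eta,$$
which again gives (1).

An element selected in phase $j$ has $s_i\ge\tau_j-\alpha_j\ge\theta$, proving item 1. Also $\alpha_j\le\alpha+\eta\tau_j\le\alpha+\eta(s_i+\alpha_j)$, so $\rho(s_i+\alpha_j)\le s_i+\alpha$. Item 2 follows because $\rho f(v\mid S_{i-1})\le s_i+\alpha_j$.

If phase 0 finishes, every addable $v$ has $\rho f(v\mid S)\le\tau_0+\alpha=\theta+2\alpha$. If instead Step (a) stops the run in phase $j$, then $f(S)\ge k\alpha_j/(2\eta^2)$, and (1) gives $f(v\mid S)\le6\eta\,\mathrm{OPT}/k$. This proves item 3. □

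### 3.1 Privacy Analysis

**Theorem 3.2.** *Let $(V,\mathcal I)$ be any independence system, let $D,D'$ be neighbors, and let $M$ be valid for $f_D$. Except with negligible probability under $D$, the full transcript of Algorithm 1 has privacy loss at most $\varepsilon$.*

We use two lemmas. The first concerns a single set.

**Lemma 3.3.** *Suppose $|g|\le1$ on the subsets of $A$, and let $G(B)=\mathbb Eg(B^\rho)$. Then $\sum_{v\in A}(G(A)-G(A-v))^2\le1/\eta$.*

The second transfers any bound of this kind from a single set to a greedy run.

**Lemma 3.4.** *Let $\mathcal J$ be an independence system, and let $w:\mathcal J\to(0,\infty)$ satisfy $w(\emptyset)=1$. Put $r(A,v)=w(A+v)/w(A)$ if $v$ is addable to $A$, and $r(A,v)=0$ otherwise. Assume that $r(A,v)$ is nonincreasing in $A$, and put $Z(A)=\sum_vr(A,v)$.*

*Start at $\emptyset$. At a set $A$, stop with probability $1/(1+Z(A))$, and add $v$ with probability $r(A,v)/(1+Z(A))$ at a cost $a(A,v)\ge0$. If*
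$$\sum_{v\in A}a(A-v,v)\le1\quad\text{for all }A\in\mathcal J,$$
*then the expected total cost is at most $2+\ln(1+Z(\emptyset))$.*

We first deduce the theorem.

*Proof of Theorem 3.2.* The Laplace releases contribute at most $\varepsilon/2$. It remains to bound the loss of the draws.

Fix the history before the $i$th draw, and suppose this draw is in phase $j$. Put $g=f_{D'}-f_D$ and $G(A)=\mathbb Eg(S\cup A^\rho)$. The available options are the same under both datasets, and their log-weights differ by
$$d_i(v)=\frac L{\alpha_j}\big(G(A+v)-G(A)\big),\qquad d_i(\bot)=0.$$
Thus $|d_i|\le2L/\alpha$. Let $\mu_i$ and $\sigma_i^2$ be the first and second moments of $d_i$ for a draw made under $D$. Let $\chi_i$ indicate that the $i$th draw takes place and that the run is regular before it.

*Step 1: expected second moments.* We claim that for every $i$ and every history,
$$\mathbb E\Big[\sum_{i'\ge i}\chi_{i'}\sigma_{i'}^2\ \Big|\ \text{history before draw }i\Big]\le K:=\frac{6L^3}{\eta^2\alpha^2}.\tag{3}$$

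Consider the remainder of phase $j$ from a state $(S,A_0)$ reached regularly. Let $H(A)=\mathbb Ef(S\cup A^\rho)$. Apply Lemma 3.4 to the sets $A\subseteq V\setminus(S\cup A_0)$ with $S\cup A_0\cup A\in\mathcal I$, using
$$w(A)=\exp\Big(\frac L{\alpha_j}\big(H(A_0\cup A)-H(A_0)-\tau_j|A|\big)\Big),$$
$$a(A,v)=\eta\,\big(G(A_0\cup A+v)-G(A_0\cup A)\big)^2.$$
The process in that lemma is exactly the remainder of the phase. Its rates are nonincreasing because $H$ is submodular and $\mathcal I$ is closed under taking subsets. Lemma 3.3 gives the condition on $a$, and (1) gives $Z(\emptyset)\le ne^{3L/\eta}$.

The expected sum of the $\sigma_{i'}^2$ equals the expected sum of the $d_{i'}^2$ at the options drawn. Over the remainder of this phase it is therefore at most
$$\frac{L^2}{\eta\alpha_j^2}\Big(2+\ln(2n)+\frac{3L}\eta\Big)\le\frac{4L^3}{\eta^2\alpha_j^2}.$$
A later phase either starts regularly and obeys the same bound, or contributes zero. Summing over $j$ proves (3).

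*Step 2: a tail bound.* We use Khasminskii's moment argument. Put $X_i=\chi_i\sigma_i^2$, which is determined before draw $i$. For every integer $m\ge1$,
$$\mathbb E\Big(\sum_iX_i\Big)^m\le m!\sum_{i_1\le\dots\le i_m}\mathbb E[X_{i_1}\cdots X_{i_m}]\le m!\,K^m.$$
The last inequality applies (3) repeatedly to the sum over the last index. Hence $\mathbb E\exp(\sum_iX_i/(2K))\le2$, and $\sum_iX_i\le2KL$ except with probability $2e^{-L}$.

*Step 3: the loss.* If draw $i$ returns $x$, its loss is $\xi_i=-d_i(x)+\ln\mathbb Ee^{d_i}$. Set $\lambda=4L/\varepsilon$, so that $\lambda\ge1$ and $\lambda|d_i|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, conditionally on the history,
$$\mathbb Ee^{\lambda\xi_i}=\mathbb Ee^{-\lambda d_i}\,(\mathbb Ee^{d_i})^\lambda\le e^{-\lambda\mu_i+\lambda^2\sigma_i^2}\,e^{\lambda\mu_i+\lambda\sigma_i^2}\le e^{2\lambda^2\sigma_i^2}.$$
Thus $\exp\big(\sum_i\chi_i(\lambda\xi_i-2\lambda^2\sigma_i^2)\big)$ has expectation at most 1. By Markov's inequality and Step 2, except with probability $3e^{-L}$,
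$$\sum_i\chi_i\xi_i\le\frac L\lambda+4\lambda KL=\frac\varepsilon4+\frac{96L^5}{\varepsilon\eta^2\alpha^2}\le\frac\varepsilon2.$$
On a regular run, the left side is the total loss of the draws. □

*Proof of Lemma 3.3.* The variables $\phi_v=(\mathbf 1[v\in A^\rho]-\rho)/\sqrt{\rho\eta}$ are orthonormal. Conditioning on whether $v$ is retained gives
$$\mathbb E[g(A^\rho)\phi_v]=\sqrt{\eta/\rho}\,\big(G(A)-G(A-v)\big).$$
By Bessel's inequality, the squares of these numbers sum to at most $\mathbb Eg(A^\rho)^2\le1$. □

*Proof of Lemma 3.4.* Consider the continuous-time chain that starts at $\emptyset$ and moves from $A$ to $A+v$ at rate $r(A,v)$. Stopping it at an independent exponential time of mean 1 gives the process in the statement.

Let $P_t(A)$ be the probability that the unstopped chain is at $A$ at time $t$. Along any ordering of $A$, the product of the rates is $w(A)$. Integrating over the arrival times $(t_x)_{x\in A}$ gives
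$$P_t(A)=w(A)\int_{[0,t]^A}\exp\Big(-\int_0^tZ(\{x\in A:t_x\le u\})\,du\Big)\prod_{x\in A}dt_x.$$
Compare this with the formula for $A+v$. Wherever the extra arrival time $t_v\in[0,t]$ is placed, it can only decrease $Z$ along the path. Therefore
$$P_t(A+v)\ge t\,r(A,v)\,P_t(A).\tag{4}$$
In the language of point processes, this is a lower bound on the Papangelou intensity.

At time $t$, expected cost accrues at rate $\psi(t)=\sum_{A,v}P_t(A)r(A,v)a(A,v)$. By (4),
$$\psi(t)\le\frac1t\sum_{B\in\mathcal J}P_t(B)\sum_{v\in B}a(B-v,v)\le\frac1t.$$
Each cost is at most 1, so also $\psi(t)\le Z(\emptyset)$. The expected cost before stopping is thus at most
$$\int_0^\infty e^{-t}\min\{Z(\emptyset),1/t\}\,dt\le2+\ln(1+Z(\emptyset)).\qquad\square$$

### 3.2 A Fast Implementation

The scores in Algorithm 1 are expectations. Substituting empirical averages would bias every draw, and the privacy proof would no longer apply. We instead use rejection sampling. The construction combines lazy evaluation (Minoux, 1978) with a Poisson Bernoulli factory; see Dughmi et al. (2017) for closely related samplers for exponential weights.

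**Theorem 3.5.** *Suppose $M$ is valid, and let $n_\theta$ be the number of elements with $f(v\mid\emptyset)>\theta$. Algorithm 1 can be simulated in polynomial time, within negligible total variation distance, using at most*
$$|V|+Q\,(n_\theta+k)\ \text{ evaluations},\qquad Q=O(L^6/\eta^4).$$
*The same bound holds for independence queries, and $f$ is evaluated only on independent sets.*

*Proof.* First evaluate $\emptyset$ and all singletons. Now consider phase $j$ of a run that is regular so far. Put $\beta=L/\alpha_j$ and $\Lambda=3L/\eta$. We must draw options with weights $e^{z(\cdot)}$, where $z=\beta(s-\tau_j)$ and $z(\bot)=0$.

*Negative marginals.* For $v\notin S\cup A$, let $h(v)=\max\{0,-f(v\mid S\cup A)\}$. This value only increases during the phase, and we freeze it when $v$ enters $A$. Let $N$ consist of the elements outside $S\cup A$ with $h(v)>0$. By submodularity and (1),
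$$0\le f(S\cup A\cup N)\le f(S)+3k\alpha_j/\eta-\sum_vh(v).$$
Step (a) did not stop the run, so $f(S)\le k\alpha_j/\eta^2+\alpha$. Throughout the phase, therefore,
$$\beta\sum_vh(v)=O(kL/\eta^2).\tag{5}$$

*Estimates.* For an addable $v$, the variable $X=\beta(\rho f(v\mid S\cup A^\rho)-\tau_j)$ has mean $z(v)$ and can be sampled with two evaluations. By (1) and (2),
$$0\le\Lambda-X\le R(v):=2\Lambda+\beta h(v).$$
Two more evaluations determine $R(v)$. An *estimate* $Y$ is the mean of $\lceil12\Lambda R(v)L\rceil$ independent samples of $X$. The Chernoff bound for $\Lambda-X$ shows that, except with probability $2e^{-L}$,
$$|Y-z(v)|\le\max\Big\{1,\frac{\Lambda-z(v)}{4\Lambda}\Big\}.$$
Call such an estimate *good*. If $Y$ is good and $Y<-\Lambda$, then $z(v)\le1-\Lambda$. If $Y$ is good and $Y\ge-\Lambda$, then $z(v)\ge-3\Lambda$, so every good estimate is within 1 of $z(v)$.

*The sampler.* At the start of the phase, declare the elements with $f(v\mid\emptyset)>\theta$ *live*, and give each the bound $u(v)=\Lambda+1$. By (2), all other addable elements have $z(v)\le-L$. To make one draw, repeat the following attempt until it returns an option.

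1. Propose a live $v$ with weight $e^{u(v)}$, or $\bot$ with weight 1. If $\bot$ is proposed, return it.
2. If $v$ is not addable, remove it from the live set and reject. Otherwise compute an estimate $Y$. If $Y<-\Lambda$, remove $v$ and reject.
3. Let $u=u(v)$ and $u'=\min\{u,Y+2\}$, and store $u(v)\leftarrow u'$. Reject with probability $1-e^{u'-u}$.
4. Compute a $\mathrm{Poisson}(4)$ number of fresh estimates $Y'$. Each independently vetoes $v$ with probability $(u'-Y')/4$, clipped to $[0,1]$. Return $v$ if there is no veto.

*Correctness.* Scores only decrease within a phase. While all estimates are good, we therefore have $u(v)\ge z(v)+1$ for every live addable $v$. In Step 3 we have $z(v)+1\le u'\le z(v)+3$.

Clipping then occurs only for a bad estimate $Y'$. By (5), its effect on the mean veto probability is negligible. Without clipping, that mean is $(u'-z(v))/4$. The number of vetoes is Poisson, so there is no veto with probability $e^{z(v)-u'}$, up to negligible error.

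Let $Z_u\ge1$ be the total proposal weight. It follows that an attempt returns each available option $x$ with probability $e^{z(x)}/Z_u$, up to negligible error. This includes elements discarded for a low score, since their weights $e^{z(x)}$ are negligible. Each attempt can thus be coupled, with negligible failure probability, to one that has exactly the desired distribution conditional on returning an option. A union bound proves correctness once the number of attempts is bounded.

*Cost.* Fix an element $v$ and a phase. At most one attempt removes $v$, and at most $2\Lambda$ attempts lower $u(v)$ by 1 or more. Every other attempt on $v$ returns it with probability at least $e^{-1}e^{-4}$, and $v$ can be returned only once. Except with negligible probability, there are thus $O(\Lambda)$ attempts on $v$, each using $O(L)$ estimates.

By (5), the phase costs
$$O\big(\Lambda^2L^2\,(n_\theta\Lambda+kL/\eta^2)\big)=O\big((n_\theta+k)L^5/\eta^4\big)$$
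evaluations. Each attempt uses at most one independence query, and there are at most $L$ phases. □

In the remaining sections we analyze the exact Algorithm 1 and implement it by Theorem 3.5.

## 4 Maximization over $p$-Systems and $p$-Extendible Systems

To handle non-monotone objectives we grow $\ell$ disjoint solutions at once. This is the simultaneous greedy method of Han et al. (2020) and Feldman et al. (2023), and the charging argument below follows theirs and that of Fisher et al. (1978). The method is a single greedy run on a larger independence system, so Theorem 3.2 applies to it directly.

---

**Algorithm 2** Private Simultaneous Greedy

**Input:** Function $f$, system $(V,\mathcal I)$, number of solutions $\ell$

**Output:** A set in $\mathcal I$

1. Identify $S\subseteq V\times[\ell]$ with a tuple $(S[1],\dots,S[\ell])$. Let $\mathcal I'$ consist of the tuples of pairwise disjoint independent sets. Put $f'(S)=\frac1\ell\sum_lf(S[l])$.
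2. Release $M=\max\{0,\ \max_xf'(\{x\})+\mathrm{Lap}(2/\varepsilon)+2L/\varepsilon\}$.
3. Run Algorithm 1 on $f'$ and $\mathcal I'$ with rank bound $\ell k$, privacy parameter $\varepsilon/2$ and $\theta=0$. Call the result $S$.
4. Return $S[l]^\rho$ for a uniformly random $l\in[\ell]$.

---

**Theorem 4.1.** *Let $f_D$ be nonnegative and submodular with sensitivity 1. In each case below, Algorithm 2 is $(\varepsilon,\delta)$-differentially private and makes $O(\ell^2nL^6/\eta^4)$ value and independence queries. Its output has expected value at least*
$$(1-O(\eta))\,\gamma\,\mathrm{OPT}-O\Big(\frac{kL^{5/2}}{\eta\varepsilon}\Big).$$

1. *For monotone $f_D$ and a $p$-system, take $\ell=1$. Then $\gamma=1/(p+1)$.*
2. *For any $f_D$ and a $p$-extendible system, take $\ell=p+1$. Then $\gamma=p/(p+1)^2$.*
3. *For any $f_D$ and a $p$-system, take $\ell=1+\lceil\sqrt{p+1}\rceil$. Then $\gamma=1/(p+2\sqrt{p+1}+3)$.*

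*Proof.* The function $f'$ is nonnegative and submodular. On $\mathcal I'$ it has sensitivity 1 and is at most $\mathrm{OPT}$. Replacing $n$ by $\ell n$ changes $L$ by a constant factor.

Except with negligible probability, $M$ is valid and $M\le\mathrm{OPT}+4L/\varepsilon$. Privacy and the query bound now follow from Theorems 3.2 and 3.5. Moreover, $\ell k\alpha=O(\ell k\alpha_*+\eta\,\mathrm{OPT})$.

For utility, fix a regular run and an optimal set $O$, and put $O'=O\times[\ell]$. Let $c=\max\{p,\ell-1\}$ in the $p$-extendible case, and $c=p+\ell-1$ otherwise.

**Lemma 4.2.** *Some of the pairs in $O'\setminus S$ can be assigned to selection steps, at most $c$ per step, so that each assigned pair is addable just before its step and each unassigned pair is addable to $S$.*

Assume the lemma for now. Apply item 2 of Lemma 3.1 to the assigned pairs and item 3 to the others. Since $s_i\ge0$, submodularity gives
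$$\rho^2\big(f'(S\cup O')-f'(S)\big)\le c\sum_is_i+O(\ell k\alpha_*+\eta\,\mathrm{OPT}).$$
Let $F'$ be the smoothing of $f'$. Item 4 gives $\rho^2f'(S)\le f'(\emptyset)+\sum_is_i\le F'(S)$. Hence
$$\rho^2f'(S\cup O')\le(c+1)F'(S)+O(\ell k\alpha_*+\eta\,\mathrm{OPT}).\tag{6}$$
Conditional on $S$, the expected value of the output is exactly $F'(S)$.

In case 1, $f'(S\cup O')\ge\mathrm{OPT}$. In the other cases, disjointness and submodularity give
$$\sum_lf(O\cup S[l])\ge(\ell-1)f(O)+f\Big(O\cup\bigcup_lS[l]\Big),$$
so $f'(S\cup O')\ge(1-1/\ell)\mathrm{OPT}$.

Divide (6) by $c+1\ge\ell$. Cases 1 and 2 follow at once. In case 3, with $x=\ell-1$, the reciprocal of the ratio is
$$(1+1/x)(p+1+x)\le p+2\sqrt{p+1}+3.$$
The excluded runs have probability at most $\eta$ and nonnegative value. □

*Proof of Lemma 4.2.* Fix $l$ and ignore disjointness for the moment. We first assign elements of $O\setminus S[l]$ to the steps that enlarge $S[l]$, at most $p$ per step.

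Suppose $\mathcal I$ is a $p$-system. Let $P_t$ consist of the first $t$ elements of $S[l]$, and let $X_t$ be the set of elements of $O\setminus S[l]$ that are not addable to $P_t$. Then $P_t$ is a maximal independent subset of $P_t\cup X_t$, and $X_t$ is independent. Hence $|X_t|\le pt$. List the elements that eventually cease to be addable, in the order in which this happens. Assign the $t$th group of $p$ to the $t$th element of $S[l]$. That group is still addable to $P_{t-1}$.

Suppose instead that $\mathcal I$ is $p$-extendible. Start with $Y=O$ and process the elements $v\in S[l]\setminus O$ in order. Let $X$ consist of $O\cap S[l]$ and the elements already processed. Take the set $Z$ provided by extendibility, assign it to $v$, and replace $Y$ by $(Y\setminus Z)+v$. Before the replacement, $Y$ contains both $Z$ and the elements of $S[l]$ preceding $v$, so each element of $Z$ was addable then. At the end, $Y$ contains $S[l]$ and all unassigned elements. In this case, steps that select an element of $O$ receive nothing.

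Finally we restore disjointness. Suppose step $i$ puts $o\in O$ into a solution other than the $l$th. If $(o,l)$ is unassigned or is assigned to a later step, reassign it to step $i$. It was addable just before that step. A step gains at most $\ell-1$ pairs in this way, and only if it selects an element of $O$. □

## 5 Cardinality Constraints with $|V|$ Evaluations

We now let $f$ be monotone and let $\mathcal I$ consist of the sets of size at most $k$. By Theorem 3.5, an element below the reserve price costs just one evaluation. We use a very small sample to find a price that few elements exceed, following the sample-and-prune idea of Kumar et al. (2015). The same sample supplies elements to fill any places left unused at that price.

Set
$$T=\lceil1/\eta\rceil,\quad b=\Big\lfloor\frac k{T+1}\Big\rfloor,\quad q=\frac{\rho b}k,\quad q_0=\frac\eta{30TQ},\quad\varepsilon'=\frac\varepsilon{3T+1}.$$
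Each call to Algorithm 1 below allows sets of size at most $b$ and has privacy parameter $\varepsilon'$. It keeps the original $L$ and uses the original $k$ as its rank bound.

---

**Algorithm 3** Private Sample-and-Price

**Input:** Monotone function $f$, cardinality bound $k$

**Output:** A set of size at most $k$

1. Split $V$ into $\lceil n/k\rceil$ blocks of size at most $k$. Release
$$M=\max\{0,\ \max f(\text{block})+\mathrm{Lap}(1/\varepsilon')+L/\varepsilon'\}.$$
2. Start with $S=\emptyset$, and repeat $T$ times:
   - Sample $U,W\subseteq V$ independently, including each element with probability $q_0$ and $q$ respectively.
   - Obtain $B$ by running Algorithm 1 on $f(S\cup\cdot)$ over $U\setminus S$, with reserve price 0.
   - Let $\mu=\max\{f(B\mid S)/b,\ \max_{v\in U}f(v\mid S\cup B)\}$. Release $\theta=\max\{0,\ \mu+\mathrm{Lap}(2/\varepsilon')+2L/\varepsilon'\}$.
   - Obtain $A$ by running Algorithm 1 on $f(S\cup B\cup\cdot)$ over $W\setminus(S\cup B)$, with reserve price $\theta$.
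   - Add to $S$ all of $A$, and a uniformly random subset of $B$ of size $\min\{|B|,b-|A|\}$.
3. Return $S$.

---

**Theorem 5.1.** *Let $f_D$ be nonnegative, monotone and submodular with sensitivity 1, and let $k\ge\eta^{-4}$. Algorithm 3 is $(\varepsilon,\delta)$-differentially private and makes at most $\max\{n,\ k(L/\eta)^{O(1)}\}$ evaluations. Moreover,*
$$\mathbb Ef_D(S)\ge\Big(1-\frac1e-O(\eta)\Big)\mathrm{OPT}-O\Big(\frac{kL^{5/2}}{\eta^2\varepsilon}\Big).$$

*Privacy analysis.* Every evaluated set has size at most $(T+1)b\le k$, so the sensitivity assumption applies. In particular, $\mu$ has sensitivity at most 2. Except with negligible probability, $M$ bounds every singleton value and is therefore valid for every call. There are $T+1$ further releases and $2T$ calls. Each has loss at most $\varepsilon'$, except with negligible probability. □

Below we also use that $M\le\mathrm{OPT}+\alpha_*$ and $\mu\le\theta\le\mu+\alpha_*$, except with negligible probability. Here $\alpha_*=20L^{5/2}/(\eta\varepsilon')$.

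*Number of evaluations.* Fix $S$ at the start of a round, and put $N_0=\lceil(b\ln(n+1)+L)/q_0\rceil$. We claim that the second call has $n_\theta\le N_0$. We may assume $N_0\le n$.

For any fixed $B$, the sample $U$ misses the $N_0$ elements of $V$ with the largest values of $f(\cdot\mid S\cup B)$ with probability at most $e^{-q_0N_0}$. There are at most $(n+1)^b$ possible sets $B$. Except with probability $e^{-L}$, the sample therefore meets these top elements for the $B$ actually chosen. Every $v\in U$ has $f(v\mid S\cup B)\le\theta$, which proves the claim.

By Theorem 3.5, the total number of evaluations is at most
$$\frac nk+\sum_{\text{rounds}}\big(|W|+3Q|U|\big)+k(L/\eta)^{O(1)}.$$
Since $qT\le1-\eta$, Chernoff bounds give, except with negligible probability,
$$\sum|W|\le(1-3\eta/4)n+O(L/\eta),\qquad\sum|U|\le2Tq_0n+O(L).$$
Also $n/k\le\eta n/20$. The total is thus at most $(1-\eta/2)n+kP$ for some $P=(L/\eta)^{O(1)}$. This is at most $\max\{n,2kP/\eta\}$. □

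*Utility analysis.* Put $\zeta=\alpha_*+\eta\,\mathrm{OPT}/k$. Fix a round and condition on $S,U,B,\theta$, assuming that the first call was regular and that the bounds on $M$ and $\theta$ hold. The quantities below are $O(n(\mathrm{OPT}+\alpha_*))$ in magnitude. Ignoring negligible events therefore changes their expectations by $O(\zeta)$.

*Step 1: the price.* We have
$$b\big(\rho^2\theta-O(\zeta)\big)\le f(B\mid S)\le b\theta.\tag{7}$$
The upper bound follows from $\theta\ge\mu$. For the lower bound, it suffices to show that $\rho^2f(v\mid S\cup B)\le f(B\mid S)/b+O(\zeta)$ for $v\in U$. If $|B|<b$, this is item 3 of Lemma 3.1. If $|B|=b$, average item 2 over the $b$ steps. By item 4 and monotonicity, their scores sum to at most $f(B\mid S)$.

*Step 2: the gain of a round.* Let $s_v$ be the score with which $v$ enters $A$, and define
$$\Gamma=b\theta+\sum_{v\in A}(s_v-\theta),\qquad C=S\cup B\cup A.$$
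Both $b\theta$ and $\sum_{v\in A}s_v$ are at most $\Gamma$. Item 4 and (7) thus give
$$f(C)\le f(S)+3\Gamma.\tag{8}$$

By submodularity, the retained part of $B$ adds at least $(1-|A|/b)f(B\mid S)$ in expectation. The set $A$ then adds at least $f(A\mid S\cup B)\ge\sum_{v\in A}s_v$. By (7), the updated solution $S^+$ satisfies
$$\mathbb Ef(S^+)-f(S)\ge\rho^2\,\mathbb E\Gamma-O(b\zeta).\tag{9}$$

*Step 3: revealing the sample gradually.* We use deferred decisions, as in Feldman et al. (2017). Run the second call over all of $V\setminus(S\cup B)$. When an element is drawn, *examine* it by revealing whether it belongs to $W$. Add it if it does, and otherwise discard it permanently.

Discarding an element does not change the relative weights of the other options, so the law of $A$ is unchanged. Each examined element is added with probability $q$, independently of the past. If the examined elements have scores $s_1,\dots,s_N$, then
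$$\mathbb E\sum_{v\in A}(s_v-\theta)=q\,\mathbb E\sum_{i=1}^N(s_i-\theta).\tag{10}$$
This process makes at most $n+J+1$ draws, so it too is regular except with negligible probability. The proof of items 1–3 of Lemma 3.1 applies to all its draws, with "addable" restricted to elements not yet examined.

Let $O$ be optimal, and suppose that $N\ge k$ or $|A|<b$. Match each examined element of $O$ to its own draw. If $N\ge k$, match the unexamined elements of $O\setminus C$ to distinct remaining draws. Item 2 bounds the marginal value of every matched element. If $N<k$, then $|A|<b$, and item 3 bounds the unexamined elements. Since $s_i\ge\theta$ and $\sum_{o\in O}f(o\mid C)\ge\mathrm{OPT}-f(C)$, we obtain
$$\sum_{i=1}^N(s_i-\theta)\ge\rho^2(\mathrm{OPT}-f(C))-k(\theta+2\alpha)-6\eta\,\mathrm{OPT}.\tag{11}$$
In this call, $\alpha\le\eta\theta+O(\zeta)$.

The remaining case, $N<k$ and $|A|=b$, requires at least $b$ successes among $k$ independent coins whose sum has mean $\rho b$. By Chebyshev's inequality, it has probability at most $1/(\eta^2b)=O(\eta)$. In that case the left side of (11) is nonnegative and the right side is at most $\mathrm{OPT}$. So (11) holds in expectation with a further loss of $O(\eta)\mathrm{OPT}$.

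*Step 4: the recurrence.* Combine (10) and (11), using $qk=\rho b$ and $b\theta\le\Gamma$. This gives
$$(1+\eta)\,\mathbb E\Gamma\ge q\rho^2\big(\mathrm{OPT}-\mathbb Ef(C)\big)-O(qk\zeta).$$
Now use (8), (9), $q\le\eta$ and $\eta\,\mathrm{OPT}\le k\zeta$ to conclude that
$$\mathbb Ef(S^+)-f(S)\ge q\big(\mathrm{OPT}-f(S)\big)-O(qk\zeta).$$
After $T$ rounds, the expected gap to $\mathrm{OPT}$ is at most $(1-q)^T\mathrm{OPT}+O(k\zeta)$. Since $qT=1-O(\eta)$, the theorem follows. □

## 6 Conclusion

For submodular objectives, the choices of a smoothed greedy algorithm reveal far less together than the composition theorem suggests. The proof needs neither decomposability nor any exchange property of the constraint. It gives nearly optimal error and nearly linear query complexity over $p$-systems, for monotone and non-monotone objectives alike.

Our guarantees require $\delta>0$ and lose a factor $1-O(\eta)$ in the ratio. The logarithmic factors in the query bounds are large, and we have not tested the algorithms experimentally. We leave open whether pure differential privacy permits the same error over $p$-systems in polynomial time.

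## References

Badanidiyuru, A. and Vondrák, J. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

Balkanski, E., DiSilvio, S., Kuhnle, A., and Peng, C. Submodular maximization in exactly $n$ queries. arXiv:2406.00148, 2024.

Chaturvedi, A., Nguyen, H. L., and Zakynthinou, L. Differentially private decomposable submodular maximization. In *AAAI*, 2021.

Chaturvedi, A., Nguyen, H. L., and Nguyen, T. Streaming submodular maximization with differential privacy. In *ICML*, 2023.

Dughmi, S., Hartline, J., Kleinberg, R., and Niazadeh, R. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Feldman, M., Harshaw, C., and Karbasi, A. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.

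Feldman, M., Harshaw, C., and Karbasi, A. How do you want your greedy: Simultaneous or repeated? *JMLR*, 2023.

Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In *ICML*, 2024.

Gupta, A., Ligett, K., McSherry, F., Roth, A., and Talwar, K. Differentially private combinatorial optimization. In *SODA*, 2010.

Han, K., Cao, Z., Cui, S., and Wu, B. Deterministic approximation for submodular maximization over a matroid in nearly linear time. In *NeurIPS*, 2020.

Hassidim, A. and Singer, Y. Submodular optimization under noise. In *COLT*, 2017.

Kumar, R., Moseley, B., Vassilvitskii, S., and Vattani, A. Fast greedy algorithms in MapReduce and streaming. *ACM Transactions on Parallel Computing*, 2015.

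Li, W., Feldman, M., Kazemi, E., and Karbasi, A. Submodular maximization in clean linear time. In *NeurIPS*, 2022.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. In *FOCS*, 2007.

Minoux, M. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*, 1978.

Mirzasoleiman, B., Badanidiyuru, A., Karbasi, A., Vondrák, J., and Krause, A. Lazier than lazy greedy. In *AAAI*, 2015.

Mitrovic, M., Bun, M., Krause, A., and Karbasi, A. Differentially private submodular maximization: Data summarization in disguise. In *ICML*, 2017.

Rafiey, A. and Yoshida, Y. Fast and private submodular and $k$-submodular functions maximization with matroid constraints. In *ICML*, 2020.

Sadeghi, O. and Fazel, M. Differentially private monotone submodular maximization under matroid and knapsack constraints. In *AISTATS*, 2021.

Zadicario, R. and Milo, T. Differentially private submodular maximization with a knapsack constraint. arXiv:2606.14951, 2026.
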